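# Quantile Temporal-Difference Learning: High-Probability Sample Complexity for Arbitrary Reward Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal-difference learning (QTD) is the update rule behind QR-DQN and related agents. It uses only the sign, or a clipped value, of each temporal-difference error. This suits heavy-tailed rewards, but the fixed point of the method cannot be estimated at any distribution-free rate. We show that a distribution-free theory exists once the target is a *neighborhood* in quantile level. With geometrically decaying step-sizes, the last iterate lies with high probability in a band of width $\widetilde{\mathcal O}(H/\sqrt T+H/m)$ around the true return quantiles. Here $T$ is the number of updates per state, $m$ the number of quantiles, and $H$ the effective horizon. The result needs no reward density and covers learning from a single trajectory. For rewards with a bounded $\alpha$-th moment, $\alpha\in(1,2]$, QTD with experience replay and a trimmed output reaches Wasserstein accuracy $\varepsilon$ from $\widetilde{\mathcal O}(H^3/\varepsilon^2+(H/\varepsilon)^{\alpha/(\alpha-1)})$ samples per state. This is minimax optimal up to logarithms. Without replay, our bound is larger by a factor $H$. Finally, the usual Huber clipping at a small level $\kappa$ has worst-case bias $\Theta(H\kappa)$, which a centered form of clipping reduces to $\mathcal O(\sqrt H\kappa)$.

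## 1 Introduction

Distributional reinforcement learning estimates the whole law of the discounted return (Bellemare et al., 2017). Categorical methods learn probabilities on a fixed grid, whereas quantile methods learn the locations of equally weighted particles (Dabney et al., 2018). Quantile methods need no bound on the returns and have been deployed in applications such as balloon navigation (Bellemare et al., 2020).

The basic quantile method, QTD, moves each particle according to the signs of its temporal-difference errors. In practice, the sign is replaced by the error clipped at a fixed level, as in DQN (Mnih et al., 2015). No single reward can then move the estimate far. Experiments show that QTD can outperform classical TD learning under heavy-tailed rewards, even for estimating the mean (Rowland et al., 2023).

The theory of the two families is uneven. For bounded rewards, categorical methods have minimax optimal sample complexity up to logarithms (Rowland et al., 2024b; Peng et al., 2024). Those proofs rely on a linear, contractive expected update. The expected update of QTD is nonlinear, discontinuous at atoms, and flat across gaps in the support. Atoms and gaps already occur when rewards take values in $\{0,1\}$. This leaves a basic question:

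> *How many samples does QTD need to learn the return distribution, with high probability, when the rewards may be discrete or heavy-tailed?*

**Our contribution.** We give what are, to our knowledge, the first distribution-free finite-sample bounds for tabular QTD. The main theorem is a Bernstein-type confidence band for the last iterate. It holds at every clipping level, for synchronous, asynchronous and Markovian updates, and needs no projection or averaging.

Under a moment assumption, the band gives a Wasserstein sample complexity with the optimal dependence on the accuracy. With replay, the bound is optimal in the horizon too, so it also determines the minimax rate of distributional policy evaluation under heavy tails. Without replay, a factor $H$ separates our upper and lower bounds, and we do not close this gap. We also determine the order of the bias caused by Huber clipping and show how to reduce it.

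## 2 Technical Preliminaries

We consider a Markov reward process with a finite state space $\mathcal X$, discount $\gamma\in(0,1)$, and horizon $H:=1/(1-\gamma)$. From state $x$, the reward and next state $(r,x')$ are drawn from $P(\cdot\mid x)$. We write $\mathbb E_x$ for expectation under this law.

The return from $x$ is $Z_x:=\sum_{k\ge0}\gamma^kr_k$, with law $\mu_x$. Define
$$F_x(z):=\mathbb P\{Z_x\le z\},\qquad F_x^-(z):=\mathbb P\{Z_x<z\},\qquad q_x(u):=\inf\{z:F_x(z)\ge u\},$$
with the conventions $q_x(u)=-\infty$ for $u\le0$ and $q_x(u)=+\infty$ for $u\ge1$. The Markov property gives
$$F_x^-(z)=\mathbb E_x\,F^-_{x'}\big((z-r)/\gamma\big).\tag{1}$$

QTD keeps a particle $\theta(x,i)$ for each state $x$ and each level $\tau_i:=\frac{2i-1}{2m}$, $i=1,\dots,m$. Let $\mathrm{clip}(u,\kappa)$ be the projection of $u$ onto $[-\kappa,\kappa]$. The response of a particle to an error $u$ is
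$$\psi_\tau(u):=\begin{cases}\tau-\mathbb 1\{u<0\},&\kappa=0,\\ |\tau-\mathbb 1\{u<0\}|\cdot\mathrm{clip}(u,\kappa)/\kappa,&\kappa>0.\end{cases}\tag{2}$$
The second line is the derivative of the normalized quantile Huber loss. Our analysis of the iterates uses only that
$$\tau-1\le\psi_\tau\le\tau,\qquad \psi_\tau(u)=\tau\ \text{ for }u>\kappa,\qquad\psi_\tau(u)=\tau-1\ \text{ for }u<-\kappa.\tag{3}$$

**Types of convergence bounds.** Fix $|s|<\frac1{2m}$ and let $J$ be an independent uniform index in $\{1,\dots,m\}$. Consider the map that replaces $\theta(x,i)$ by the $(\tau_i+s)$-quantile of $r+\gamma\theta(x',J)$. It is a $\gamma$-contraction in the sup-norm, and we denote its fixed point by $\theta^\star[s]$. The usual target of QTD is $\theta^\star[0]$.

No estimator converges to $\theta^\star[0]$ in the sup-norm at a uniform rate. Indeed, suppose $x$ pays a reward in $\{0,1\}$ and then moves to an absorbing state with zero reward. The two cases $\mathbb P\{r=0\}=\tau_i\pm\zeta$ give $\theta^\star[0](x,i)=0$ and $1$, respectively. For any fixed sample size, they become indistinguishable as $\zeta\to0$.

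We therefore allow a small error in the quantile *level*. Such bounds imply guarantees in the Wasserstein distance $W_1$, which is the $L^1$ distance between distribution functions.

**Assumptions.** The first assumption only makes the problem well defined.

**Assumption 2.1.** The series defining $Z_x$ converges almost surely for every $x$.

The next two describe how the data arrive.

**Assumption 2.2.** There is a filtration $(\mathcal F_t)$ such that step $t$ updates an $\mathcal F_t$-measurable set $S_t\subseteq\mathcal X$. For each $x\in S_t$, the step uses an $\mathcal F_{t+1}$-measurable transition whose law given $\mathcal F_t$ is $\widehat P(\cdot\mid x)$. One of the following holds.

- *Online:* $\widehat P=P$. In this case we set $N:=\infty$.
- *Replay:* $\widehat P(\cdot\mid x)$ is the empirical law of $N$ independent draws from $P(\cdot\mid x)$, and is $\mathcal F_0$-measurable.

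**Assumption 2.3.** For the given $\beta\in(0,1)$, there are $\nu\in(0,1]$ and $n_0\ge1$ such that the following *coverage event* has probability at least $1-\beta$: in every window of $n\ge n_0$ consecutive steps of the run, every state is updated at least $\nu n$ times.

Synchronous updates have $\nu=n_0=1$. Consider instead $T$ steps of one trajectory of an ergodic chain, with smallest stationary probability $\pi_{\min}$ and mixing time $t_{\rm mix}$. The standard bound on visit counts (Li et al., 2022) and a union bound over windows give $\nu=\pi_{\min}/2$ and $n_0=\mathcal O\big(t_{\rm mix}\pi_{\min}^{-1}\ln(2|\mathcal X|T/\beta)\big)$.

The last assumption is used only for the Wasserstein bounds. It allows infinite variance.

**Assumption 2.4.** For some $\sigma>0$ and $\alpha\in(1,2]$, we have $\mathbb E_x|r|^\alpha\le\sigma^\alpha$ for all $x$.

## 3 Related Work

**Quantile temporal-difference learning.** Dabney et al. (2018) introduced QTD and proved that the associated dynamic programming operator is a contraction. Rowland et al. (2024a) proved almost sure convergence to the set of fixed points, without a rate. For rewards in $[0,1]$, they also bounded the Wasserstein error of those fixed points by $\mathcal O(H^2/m)$. The closest work is the finite-sample analysis of Cheng et al. (2026), which we discuss in Section 4. Rowland et al. (2019) observed that treating expectile-like statistics as samples can collapse the learned distribution. Our lower bound for Huber clipping quantifies an effect of this kind.

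**Sample complexity of distributional policy evaluation.** For bounded rewards, Zhang et al. (2023) obtained $\widetilde{\mathcal O}(H^4/\varepsilon^2)$ samples per state for a model-based estimator. Rowland et al. (2024b) reached $\widetilde{\mathcal O}(H^3/\varepsilon^2)$ with a model-based categorical method, and Peng et al. (2024) did so with categorical TD. This matches the lower bound for value estimation (Azar et al., 2013). Heavy-tailed rewards have been treated for expected returns, for instance with a growing clipping level by Cayci and Eryilmaz (2023). We know of no corresponding minimax result for return distributions.

**Techniques.** Induction over shrinking boxes is classical for Q-learning (Tsitsiklis, 1994; Even-Dar and Mansour, 2003), and monotonicity is central to Rowland et al. (2024a). Geometric step-size decay goes back at least to Goffin (1977); see Ge et al. (2019) for a stochastic setting. We combine these ideas with a concave distortion of the return distribution function. It plays the role of the total-variance arguments of Azar et al. (2013) and Rowland et al. (2024b), but it does not require a linear update.

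## 4 Main Results

Algorithm 1 is standard QTD with a geometric step-size schedule.

> **Algorithm 1: QTD with clipping level $\kappa\ge0$**
>
> **Input:** particles $\theta_0$, number of steps $T\ge2$, initial step-size $\eta_0>0$, decay parameter $\Lambda\ge1$.
>
> **For** $t=0,\dots,T-1$, with $\eta_t:=\eta_0e^{-\Lambda t/T}$:
> 1. For each $x\in S_t$, observe $(r,x')$ and compute, for all $i$,
> $$g_t(x,i):=\frac1m\sum_{j=1}^m\psi_{\tau_i}\big(r+\gamma\theta_t(x',j)-\theta_t(x,i)\big).$$
> 2. Set $g_t(x,i):=0$ for $x\notin S_t$, and $\theta_{t+1}:=\theta_t+\eta_tg_t$.

Throughout, we use
$$\ell:=\Lambda+\ln\frac{2m|\mathcal X|T}{\beta},\qquad \chi:=\frac{576H\ell^2}{\nu T}+\frac{32\ell}{N},\qquad h:=H\kappa+T\eta_0e^{-\Lambda}.\tag{4}$$
The notation $\widetilde{\mathcal O}$ hides absolute constants and powers of $\ell$.

**Arbitrary rewards.** We begin with the confidence band.

**Theorem 4.1 (Convergence of QTD to the return quantiles).** *Let Assumptions 2.1–2.3 hold, $T\ge6H\ell n_0$, and $\|\theta_0\|_\infty\le H\eta_0$. Take any $p\ge\max_x\mathbb P\{|Z_x|>H\eta_0\}$ and set*
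$$A:=7H\ell\chi,\qquad B:=p+\frac{3H\ell}{m},\qquad\Delta_i:=4\sqrt{A\tau_i(1-\tau_i)}+4A+2B.$$
*Then, with probability at least $1-2\beta$, for all $x$ and $i$,*
$$q_x(\tau_i-\Delta_i)-h\ \le\ \theta_T(x,i)\ \le\ q_x(\tau_i+\Delta_i)+h.\tag{5}$$

The rewards enter only through $p$. If $|r|\le\eta_0$, we can take $p=0$. If $\mathbb E_x|r|\le\sigma$ for all $x$ and $\eta_0=\sigma T$, we can take $p=1/T$. Choosing $\Lambda$ as a multiple of $\ln T$ makes $h-H\kappa$ polynomially small.

Apart from $B$ and $h$, the band has the order achieved by the empirical quantiles of $1/A$ independent returns, where
$$A=\widetilde{\mathcal O}\Big(\frac{H^2}{\nu T}+\frac HN\Big).$$

Theorem 4.1 is informative when $m$ is larger than a multiple of $H\ell$. The next result covers every $m$. This includes $m=1$, which is TD learning with clipped errors.

**Theorem 4.2 (Convergence of QTD for any number of quantiles).** *Let Assumptions 2.2 and 2.3 hold, $T\ge6H\ell n_0$, and $s:=\sqrt{2\chi}<\frac1{2m}$. Suppose that $\theta_0$ and $\theta^\star[\pm s]$ have sup-norm at most $H\eta_0$. Then, with probability at least $1-2\beta$,*
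$$\theta^\star[-s]-h\le\theta_T\le\theta^\star[s]+h\qquad\text{coordinatewise}.$$

For $\kappa=0$, this gives a last-iterate rate of $\widetilde{\mathcal O}(T^{-1/2})$ to the fixed point in the online setting, with instance-dependent constants, whenever $s\mapsto\theta^\star[s]$ is Lipschitz near zero.

**Heavy-tailed rewards.** The band does not control the most extreme particles, so we drop them from the output. Let $\omega:=256A+16B$, and let $\widehat\mu_x$ be the uniform distribution on the particles $\theta_T(x,i)$ with $\omega\le\tau_i\le1-\omega$.

**Corollary 4.3 (Sample complexity of QTD).** *Let Assumptions 2.2–2.4 hold. Take $\theta_0=0$, $\eta_0=\sigma T$, $\Lambda=3\ln T$ and $p=1/T$. Suppose that $T\ge6H\ell n_0$ and $\omega\le1/8$, and set $n:=\min\{N,\nu T/H\}$. Then, with probability at least $1-2\beta$,*
$$\max_xW_1(\widehat\mu_x,\mu_x)\le H\kappa+\sigma\cdot\widetilde{\mathcal O}\left(\frac{H^{3/2}}{\sqrt n}+\frac{H}{n^{1-1/\alpha}}+\frac{H^2}{m}+\frac{H}{m^{1-1/\alpha}}\right).\tag{6}$$
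*If $|r|\le\sigma$, the two terms containing $\alpha$ can be omitted.*

The algorithm does not use $\alpha$. For $\varepsilon\le\sigma H$, define
$$N_\varepsilon:=\frac{\sigma^2H^3}{\varepsilon^2}+\Big(\frac{\sigma H}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}.$$
Take $\kappa\le\varepsilon/(2H)$ and enough quantiles; $m=\widetilde{\mathcal O}(N_\varepsilon)$ always suffices. Then accuracy $\varepsilon$ is reached after $T=\widetilde{\mathcal O}(HN_\varepsilon/\nu+Hn_0)$ steps. With replay, these steps need only $\widetilde{\mathcal O}(N_\varepsilon)$ stored samples per state. No method can use substantially fewer.

**Theorem 4.4 (Lower bound).** *Let $N\ge H\ge2$. For every estimator that uses $N$ independent transitions per state, there is a process with at most two states that satisfies Assumption 2.4 and on which, with probability at least $1/4$,*
$$\max_xW_1(\widehat\mu_x,\mu_x)\ge\frac{\sigma}{64}\max\left\{\frac{H^{3/2}}{\sqrt N},\ \frac{H}{N^{1-1/\alpha}}\right\}.$$

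The proof uses the known hard instances for value estimation (Azar et al., 2013) and mean estimation (Devroye et al., 2016). Thus, under heavy tails, learning the return distribution is no harder in the minimax sense than learning its mean, up to logarithms.

**Table 1.** Samples per state for $W_1$-accuracy $\varepsilon$, with $\sigma=1$, synchronous sampling, and logarithms omitted.

| Method | Rewards | Samples |
|---|---|---|
| Model-based (Zhang et al., 2023) | bounded | $H^4/\varepsilon^2$ |
| Categorical (Rowland et al., 2024b; Peng et al., 2024) | bounded | $H^3/\varepsilon^2$ |
| Online QTD (Corollary 4.3) | $\alpha$-th moment | $H^4/\varepsilon^2+H(H/\varepsilon)^{\alpha/(\alpha-1)}$ |
| QTD with replay (Corollary 4.3) | $\alpha$-th moment | $H^3/\varepsilon^2+(H/\varepsilon)^{\alpha/(\alpha-1)}$ |
| Lower bound (Theorem 4.4) | $\alpha$-th moment | $H^3/\varepsilon^2+(H/\varepsilon)^{\alpha/(\alpha-1)}$ |

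**The neighborhood caused by clipping.** The term $H\kappa$ reflects a real bias of rule (2). Call $\theta$ an *equilibrium* if the expected increment of every particle under $P$ is zero.

**Theorem 4.5 (Bias of clipping).**

*(a) Let $H\ge20$, $0<\kappa\le1/4$, and let $m$ be even. There are a process with rewards in $\{0,1\}$ and a state $x$ such that rule (2) has equilibria, and each of them satisfies*
$$W_1\Big(\frac1m\sum_{i}\delta_{\theta(x,i)},\ \mu_x\Big)\ge\frac{H\kappa}{160}.$$

*(b) For $\kappa>0$, replace (2) by the centered rule $\psi_\tau(u):=\tau-\frac12+\frac{\mathrm{clip}(u,\kappa)}{2\kappa}$. Then Corollary 4.3 holds with $\sigma+\kappa$ in place of $\sigma$ in $\eta_0$ and in (6), and with $\sqrt H\kappa$ in place of $H\kappa$.*

The centered rule is the score of convolution-smoothed quantile regression (Fernandes et al., 2021).

**Comparison with the results by Cheng et al. (2026) and Rowland et al. (2024b).** To our understanding, Cheng et al. study convergence to the fixed point under regularity conditions on the rewards. Section 2 shows that any sup-norm rate to that target needs such conditions. Our bounds concern the true return distribution and are uniform over reward laws. We do not claim sharper instance-dependent constants on smooth problems.

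For bounded rewards, the statistical optimality of the empirical model is essentially due to Rowland et al. (2024b). Our replay result adds that QTD attains this accuracy in an explicit number of updates, and that optimality extends to heavy tails.

*Proof sketch of the main results.* We trap the particles between deterministic barriers. Suppose that all particles lie above a barrier shifted down by $w$. Discounting then gives every particle an upward drift until it reaches a barrier shifted down by only $\gamma w+\kappa$. To make this drift strictly positive without a density, we lower the quantile levels slightly at each stage.

We also read the levels through $\varphi(u)=u+cu(1-u)$. By (1), the Jensen gap of $\varphi$ is proportional to the variance of the noise at the barrier. This extra drift offsets the noise at every stage, while the distortion of the levels is paid only once. Geometric decay keeps the step-size proportional to the removable part of the shift, so $\mathcal O(H\ell)$ stages suffice. ∎

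## 5 Conclusion

We proved high-probability bounds for QTD that require no regularity of the reward distributions and hold at any clipping level. With replay, the resulting sample complexity is minimax optimal up to logarithms for every moment order $\alpha\in(1,2]$. It remains open whether online QTD needs the extra factor $H$, as Q-learning does (Li et al., 2024). Control and function approximation are also outside the present analysis.

## References

- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare et al. Autonomous navigation of stratospheric balloons using reinforcement learning. *Nature*, 2020.
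- S. Cayci, A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. *NeurIPS*, 2023.
- Z. Cheng, X. Li, Y. Peng, Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.
- W. Dabney, M. Rowland, M. G. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
- L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- E. Even-Dar, Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.
- M. Fernandes, E. Guerre, E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.*, 2021.
- R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Programming*, 1977.
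- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Trans. Inform. Theory*, 2022.
- G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.
- Y. Peng, L. Zhang, Z. Zhang. Statistical efficiency of distributional temporal difference learning. *NeurIPS*, 2024.
- M. Rowland et al. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
- M. Rowland et al. The statistical benefits of quantile temporal-difference learning for value estimation. *ICML*, 2023.
- M. Rowland et al. An analysis of quantile temporal-difference learning. *JMLR*, 2024a.
- M. Rowland et al. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024b.
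- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
- L. Zhang, Y. Peng, J. Liang, W. Yang, Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv preprint, 2023.

## A Notation Table and Auxiliary Facts

| Notation | Explanation |
|---|---|
| $\kappa$ | Clipping level |
| $T,\ N,\ m$ | Numbers of steps, stored samples per state, and quantiles |
| $\nu,\ n_0$ | Coverage parameters |
| $\ell,\ \chi,\ h$ | Logarithmic factor, noise level and horizontal error in (4) |
| $K_0,\ K_1$ | $\lceil3H\ln T\rceil$ and $\lceil2H\Lambda\rceil$ |
| $K$ | Number of stages, $K_0+K_1$ |

Since $2\le3H\ln2$, we have $K\le3H\ell$.

For $u\in(0,1)$, the definition of the quantile gives
$$q_x(u)\le z\iff u\le F_x(z),\qquad F_x^-(q_x(u))\le u,\qquad q_x(u)<z\implies u\le F_x^-(z).\tag{7}$$
For $w\ge0$, the levels satisfy
$$\tfrac1m\#\{j:\tau_j\le w\}\le\min\{w+\tfrac1{2m},\ 2w\}.\tag{8}$$

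We also use the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$, and three standard results.

**Lemma A.1 (Ville).** *A nonnegative supermartingale that starts at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.*

**Lemma A.2 (von Bahr and Esseen, 1965).** *For martingale differences $D_k$ and $\alpha\in[1,2]$, we have $\mathbb E|\sum_kD_k|^\alpha\le2\sum_k\mathbb E|D_k|^\alpha$.*

**Lemma A.3 (Le Cam).** *Suppose that two data distributions are within total variation $1/2$, and their parameters are at distance $D$ in some metric. Then every estimator has error at least $D/2$ with probability at least $1/4$ under one of them.*

## B Comparison Lemma for the Clipped Update

**Definition B.1.** Let $\chi\le c\le1$ and $\delta:=\chi/c$. A *$c$-barrier* is a deterministic sequence of arrays $z_k(x,i)\in[-\infty,H\eta_0]$, $k=-K_0,\dots,K_1$, nonincreasing in $k$, with the following property. Whenever $k<K_1$ and $z_{k+1}(x,i)>-\infty$, there is a measurable function $Y:\mathbb R\times\mathcal X\to[-1,1]$ such that
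$$\tau_i-\tfrac1m\#\{j:r+\gamma z_k(x',j)<z_{k+1}(x,i)\}\ \ge\ 2\delta+Y(r,x')\quad\text{for all }(r,x'),\tag{9}$$
$$\mathbb E_xY\ \ge\ \tfrac c4\,\mathbb E_xY^2.\tag{10}$$

**Lemma B.2.** *Let Assumptions 2.2 and 2.3 hold, let $\psi$ satisfy (3), and suppose that $T\ge6H\ell n_0$ and $\|\theta_0\|_\infty\le H\eta_0$. Let $(z_k)$ be a $c$-barrier. Outside an event of probability at most $\frac{\beta}{2m}$, the coverage event implies $\theta_T\ge z_{K_1}-h$.*

*Proof.* Since $\chi\le1$, we have $T\ge576H\ell^2\ge2K$. Set $\rho:=e^{-\Lambda/K_1}$. From $2H\Lambda\le K_1\le3H\Lambda$, we get
$$\rho\ge1-\tfrac1{2H}\ge\tfrac12,\qquad\rho^{-K_0}\ge T.$$
For $k=-K_0,\dots,K_1$, define
$$t_k:=\max\{0,\lceil kT/K_1\rceil\},\qquad\bar\eta_k:=\eta_0\rho^k,\qquad d_k:=\frac{16\ell\bar\eta_k}{c},\qquad h_k:=H\kappa+4Hd_k.$$

We have $\eta_t\le\bar\eta_k$ for all $t\ge t_k$. For $0\le k<K_1$, we also have $\eta_t\ge\bar\eta_k/2$ when $t_k\le t<t_{k+1}$, and
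$$t_{k+1}-t_k\ge\frac T{K_1}-1\ge\frac{T}{6H\ell}\ge n_0.$$
Hence, on the coverage event, for every $x$ and $0\le k<K_1$,
$$\delta\sum_{t=t_k}^{t_{k+1}-1}\eta_t\mathbb 1\{x\in S_t\}\ \ge\ \frac{576H\ell^2}{c\nu T}\cdot\frac{\bar\eta_k}2\cdot\frac{\nu T}{6H\ell}=3d_k.\tag{11}$$

**Step 1: concentration.** Fix $(k,x,i)$ with $z_{k+1}(x,i)>-\infty$, and let $Y$ be the associated function. Set $V:=Y-\frac c8Y^2$. Then $V^2\le2Y^2$, and (10) gives $\mathbb E_xV\ge\frac c8\mathbb E_xY^2$. Therefore
$$\mathbb E_xe^{-cV/16}\le1-\tfrac c{16}\mathbb E_xV+\tfrac{c^2}{128}\mathbb E_xY^2\le1.$$

Let $\widehat{\mathbb E}$ denote expectation under $\widehat P(\cdot\mid x)$. In the online setting, $\widehat{\mathbb E}V\ge0$. With replay, Chernoff's bound gives
$$\mathbb P\{\widehat{\mathbb E}V<-\delta\}\le e^{-cN\delta/16}\le e^{-2\ell}.$$
On the $\mathcal F_0$-measurable event $\{\widehat{\mathbb E}V\ge-\delta\}$, every $a\in[0,c/8]$ satisfies
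$$\widehat{\mathbb E}e^{-aY}\le1-a\widehat{\mathbb E}V\le e^{a\delta}.\tag{12}$$

For $x\in S_t$, let $Y_t$ be the value of $Y$ on the transition used at step $t$; otherwise, set $Y_t:=0$. Fix a starting time $t'\ge t_k$. By (12), the process
$$t''\mapsto\exp\Big(-\frac{c}{8\bar\eta_k}\sum_{t=t'}^{t''-1}\eta_t\mathbb 1\{x\in S_t\}(Y_t+\delta)\Big)$$
is a supermartingale on that event. By Lemma A.1, except with probability $e^{-2\ell}$,
$$\sum_{t=t'}^{t''-1}\eta_t\mathbb 1\{x\in S_t\}(Y_t+\delta)\ge-d_k\qquad\text{for all }t'\le t''\le T.\tag{13}$$

A union bound makes (13) hold for all $(k,x,i,t')$, except with probability $K|\mathcal X|m(T+1)e^{-2\ell}\le\frac\beta{2m}$. From now on, assume (13) and the coverage event. The rest of the proof is deterministic.

We show by induction on $k$ that
$$\theta_t\ge z_k-h_k\qquad\text{for all }t_k\le t\le T.\tag{14}$$

**Step 2: base case.** Since $|g_t(x,i)|\le1$, all particles stay above $-(H+T)\eta_0$. Also, $z_{-K_0}\le H\eta_0$ and $h_{-K_0}\ge64HT\eta_0\ge(2H+T)\eta_0$. This proves (14) for $k=-K_0$.

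**Step 3: drift.** Assume (14) for some $k<K_1$. Fix $(x,i)$ with $z:=z_{k+1}(x,i)>-\infty$; for the other pairs there is nothing to prove. Write $y_t:=\theta_t(x,i)$ and $b:=z-\gamma h_k-\kappa$.

Suppose that $t\ge t_k$, $x\in S_t$ and $y_t<b$. If an index $j$ satisfies $r+\gamma\theta_t(x',j)-y_t\le\kappa$, then (14) gives
$$r+\gamma z_k(x',j)\le y_t+\kappa+\gamma h_k<z.$$
By (3), $\psi_\tau(u)\ge\tau-\mathbb 1\{u\le\kappa\}$. Together with (9), this yields
$$g_t(x,i)\ge2\delta+Y_t.\tag{15}$$

Using $\gamma H+1=H$, we also record that
$$b-(z-h_{k+1})=4H(\rho-\gamma)d_k\ge2d_k,\qquad h_k-h_{k+1}=4H(1-\rho)d_k\le2d_k.\tag{16}$$

**Step 4: induction step.** Fix $t\ge t_{k+1}$. We show that $y_t\ge z-h_{k+1}$ in each of three cases.

*Case 1: the particle is at least $b$ at some time in $[t_k,t]$.* If $y_t\ge b$, the claim follows from (16). Otherwise, consider the last such time. The next step loses at most $\bar\eta_k\le d_k$. By (15) and (13), the remaining steps lose at most $d_k$ in total. Thus $y_t\ge b-2d_k\ge z-h_{k+1}$.

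*Case 2: the particle is below $b$ throughout $[t_k,t]$, and $k\ge0$.* By (14) and the monotonicity of the barrier, $y_{t_k}\ge z-h_k$. Then (15), (11), (13) and (16) give
$$y_t\ge z-h_k+3d_k-d_k\ge z-h_{k+1}.$$

*Case 3: the particle is below $b$ throughout $[t_k,t]$, and $k<0$.* Here $t_k=0$, $y_0\ge z-2H\eta_0$, and $d_k\ge2\eta_0$. By (15), (13) and $\rho\ge1/2$,
$$y_t\ge z-2H\eta_0-d_k\ge z-2Hd_k\ge z-h_{k+1}.$$

This completes the induction. Finally, $t_{K_1}=T$ and $64H\ell/c\le64H\ell/\chi\le T$, so $h_{K_1}\le h$. ∎

**Reflection.** Negate all rewards and particles, and replace the index $i$ by $m+1-i$. The result is a run of Algorithm 1 with response $\widetilde\psi_{1-\tau}(u):=-\psi_\tau(-u)$, which again satisfies (3). Lower bounds for this reflected run are upper bounds for the original one.

## C Missing Proofs: Arbitrary Rewards

We first build a barrier from the true return distribution. Fix $c\in[\chi,1/2]$ and set $\delta:=\chi/c$. The function $\varphi(u):=u+cu(1-u)$ is an increasing, $2$-Lipschitz bijection of $[0,1]$. Define
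$$a_k:=p+(k+K_0)\Big(2\delta+\frac1m\Big),\qquad u_{k,i}:=\varphi^{-1}\big((\tau_i-a_k)_+\big),\qquad z_k(x,i):=q_x(u_{k,i}).$$

**Lemma C.1.** *The sequence $(z_k)$ is a $c$-barrier.*

*Proof.* The sequence is nonincreasing because $a_k$ increases. If $u_{k,i}=0$, then $z_k(x,i)=-\infty$. Otherwise, $u_{k,i}\le\tau_i-a_k\le1-p\le F_x(H\eta_0)$, so $z_k(x,i)\le H\eta_0$.

Suppose that $z:=z_{k+1}(x,i)>-\infty$. Set
$$U(r,x'):=F_{x'}^-\big((z-r)/\gamma\big),\qquad\bar u:=\mathbb E_xU,\qquad Y:=\varphi(\bar u)-\varphi(U)\in[-1,1].$$
By (1) and (7), $\bar u=F_x^-(z)\le u_{k+1,i}$. Hence
$$\tau_i=\varphi(u_{k+1,i})+a_{k+1}\ge\varphi(\bar u)+a_k+2\delta+\tfrac1m.\tag{17}$$

If $r+\gamma z_k(x',j)<z$, then $u_{k,j}\le U$. This follows from (7) when $u_{k,j}>0$ and is trivial otherwise. Therefore $\tau_j\le\varphi(U)+a_k$. By (8), the fraction of such indices $j$ is at most $\varphi(U)+a_k+\frac1m$. Subtracting this from (17) proves (9).

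Finally, $\mathbb E_xY=c\operatorname{Var}(U)$ and $\mathbb E_xY^2\le4\operatorname{Var}(U)$. This proves (10). ∎

*Proof of Theorem 4.1.* If $A\ge1/4$, then $\Delta_i\ge1$ and (5) is trivial. Assume that $A<1/4$. Fix $i$, write $\tau:=\tau_i$ and $\Delta:=\Delta_i$, and choose
$$c:=\min\Big\{\frac12,\ \sqrt{\frac{A}{\tau(1-\tau)}}\Big\}\ \ge\ \sqrt A\ \ge\ \chi.$$
Since $K\le3H\ell$,
$$a_{K_1}\le B+\frac{6H\ell\chi}{c}<B+\frac Ac\le B+2A+\sqrt{A\tau(1-\tau)}.$$

Suppose that $\tau-\Delta>0$, since otherwise the lower bound is trivial. Then
$$\varphi(\tau-\Delta)\le\tau-\Delta+c\big(\tau(1-\tau)+\Delta\big)\le\tau-\frac\Delta2+\sqrt{A\tau(1-\tau)}<\tau-a_{K_1}.$$
Thus $u_{K_1,i}>\tau-\Delta$. Lemmas B.2 and C.1 now give the lower bound in (5) for this $i$ and all $x$.

For the upper bound, assume that $\tau+\Delta<1$ and apply the same argument to the reflected run. Let $\widetilde q_x$ be the quantile function of $-Z_x$. We obtain $\theta_T(x,i)\le-\widetilde q_x(u)+h$ for some $u\in(1-\tau-\Delta,1)$. Moreover,
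$$F_x^-(-\widetilde q_x(u))\le1-u<\tau+\Delta,$$
so (7) gives $-\widetilde q_x(u)\le q_x(\tau+\Delta)$.

We have applied Lemma B.2 at most $2m$ times. Including the failure of coverage, the total failure probability is at most $2\beta$. ∎

*Proof of Theorem 4.2.* Take $c:=2s$. Then $\chi\le c\le1$ and $2\delta=s/2=c/4$. Let $z_k:=\theta^\star[-s]$ for all $k$.

Let $W(r,x')$ be the fraction of indices counted in (9). The fixed-point property gives $\mathbb E_xW\le\tau_i-s$. The function $Y:=\tau_i-2\delta-W$ takes values in $[-1,1]$ and satisfies (9) with equality. Also, $\mathbb E_xY\ge s/2=c/4$, which implies (10). Lemma B.2 gives the lower bound.

For the upper bound, use $-\theta^\star[s]$, with reversed indices, as the barrier for the reflected run. The same verification applies because
$$\mathbb P\{r+\gamma\theta^\star[s](x',J)>\theta^\star[s](x,i)\}\le1-\tau_i-s.\qquad∎$$

## D Missing Proofs: Heavy-Tailed Rewards

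*Proof of Corollary 4.3.* We have $\mathbb E\sum_k\gamma^k|r_k|\le\sigma H$. Hence Assumption 2.1 holds, and $p=1/T$ is admissible by Markov's inequality. Also, $h=H\kappa+\sigma/T$. We work on the event (5), fix $x$, and omit it from the notation.

**Tails of the return.** Split each reward into its conditional mean and a martingale difference. The means contribute at most $\sigma H$ to $|Z|$. Each difference has $\alpha$-th moment at most $4\sigma^\alpha$. Lemma A.2 and Fatou's lemma give
$$\mathbb E(|Z|-\sigma H)_+^\alpha\le8\sigma^\alpha H.\tag{18}$$
By Markov's inequality,
$$|q(u)|\le Q(v):=\sigma H+\sigma(8H/v)^{1/\alpha}\qquad\text{for }v\le u\le1-v.\tag{19}$$

**Discarded levels.** Let $I$ be the set of retained indices, and let $E:=\bigcup_{i\in I}(\frac{i-1}m,\frac im)\subset(0,1)$. By (8), $|E^c|\le4\omega\le1/2$. Let $\mu_E$ be the law of $q(u)$ for $u$ uniform on $E$.

Couple $\mu$ with $\mu_E$ by resampling $u$ whenever it falls outside $E$. By (18) and Hölder's inequality,
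$$W_1(\mu_E,\mu)\le\int_{E^c}|q|+\frac{|E^c|}{|E|}\int_E|q|\le12\sigma H\omega+\sigma(8H)^{1/\alpha}(4\omega)^{1-1/\alpha}.\tag{20}$$

**Retained levels.** Couple particle $i$ with the cell $(\frac{i-1}m,\frac im)$. Since $\Delta_i\ge\frac1{2m}$ and $|I|\ge m/2$, the band (5) gives
$$W_1(\widehat\mu,\mu_E)\le h+\frac2m\sum_{i\in I}\big[q(\tau_i+\Delta_i)-q(\tau_i-\Delta_i)\big].\tag{21}$$

Partition $I$ into the blocks $I_v:=\{i:v\le\min(\tau_i,1-\tau_i)<2v\}$, for $v=\omega,2\omega,4\omega,\dots$ with $v\le1/2$. There are $\mathcal O(\ell)$ blocks, because $\omega\ge1/T$. For $i\in I_v$, the definition of $\omega$ gives
$$\Delta_i\le D_v:=4\sqrt{2Av}+4A+2B\le v/2.$$
By (19), all quantiles arising from this block lie in $[-Q(v/2),Q(v/2)]$.

By (7), a point $z$ belongs to $[q(\tau_i-\Delta_i),q(\tau_i+\Delta_i))$ only if $|\tau_i-F(z)|\le D_v$. This holds for at most $2mD_v+1\le3mD_v$ indices. Integrating over $z$, the block contributes at most $12D_vQ(v/2)$ to the right side of (21).

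Now use $D_v=\mathcal O(\sqrt A+\omega)$ with the first term of $Q$, and $D_v=\mathcal O(\sqrt{\omega v})$ with the second. Since $\alpha\le2$ and $v\ge\omega$, we have $\sqrt{\omega v}\,v^{-1/\alpha}\le\omega^{1-1/\alpha}$. Summing over the blocks and adding (20), we obtain
$$W_1(\widehat\mu,\mu)\le H\kappa+\frac\sigma T+\mathcal O\Big(\ell\sigma\big[H\sqrt A+H\omega+H^{1/\alpha}\omega^{1-1/\alpha}\big]\Big).$$
Substituting $A=\widetilde{\mathcal O}(H/n)$ and $\omega=\mathcal O(A+H\ell/m)$, and using $A\le\sqrt A$, proves (6).

If $|r|\le\sigma$, the left side of (18) is zero and we can take $Q\equiv\sigma H$. This removes the terms containing $\alpha$. ∎

*Proof of Theorem 4.4.* The distance $W_1$ is at least the difference of the means. We apply Lemma A.3 to two pairs of processes.

**First term.** One state pays $\sigma$ and moves with probability $\epsilon$ to an absorbing state with zero reward. Otherwise it stays put. Its mean return is $\sigma/(1/H+\gamma\epsilon)$. Take
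$$\epsilon_0:=\frac1{2H},\qquad\epsilon_1:=\frac{1+\zeta}{2H},\qquad\zeta:=\frac12\sqrt{\frac HN}.$$
The KL divergence between the two data distributions is at most $N\frac{(\epsilon_1-\epsilon_0)^2}{\epsilon_0(1-\epsilon_0)}\le\frac16$. By Pinsker's inequality, their total variation distance is below $1/2$. Since $\gamma\ge1/2$ and both denominators are at most $2/H$, the means differ by at least
$$\frac{\sigma\zeta H}{16}=\frac{\sigma H^{3/2}}{32\sqrt N}.$$

**Second term.** Take a single state. In one process the reward is always zero. In the other it equals $\sigma(2N)^{1/\alpha}$ with probability $\frac1{2N}$, and zero otherwise. Both satisfy Assumption 2.4. The data distributions are within total variation $1/2$, and the mean returns differ by $\sigma H(2N)^{1/\alpha-1}\ge\sigma HN^{1/\alpha-1}/\sqrt2$. ∎

## E Neighborhood Induced by Clipping

*Proof of Theorem 4.5(a).* Let $n:=\lceil H\rceil$. Take states $x_0,\dots,x_n$ with zero reward, and two absorbing states with rewards $0$ and $1$. For $k\ge1$, state $x_k$ moves to $x_{k-1}$. State $x_0$ moves to each absorbing state with probability $1/2$. The return from $x_n$ is $0$ or $y:=\gamma^{n+1}H$, with equal probabilities.

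We call the quantities $r+\gamma\theta(x',j)$ *targets*. Since $\kappa\psi_\tau(u)$ lies between $0$ and $u$, the expected update with step-size $\kappa$ maps $[0,H]^{\mathcal X\times m}$ continuously into itself. Equilibria therefore exist by Brouwer's theorem. Fix any equilibrium $\theta$.

**Absorbing states.** At an absorbing state with reward $r$, the largest particle $M$ must satisfy $r+\gamma M\ge M$, since otherwise its increment is negative. Thus $M\le rH$. The same argument for the smallest particle shows that all particles equal $rH$. It follows that $\theta(x_0,i)\le\gamma H$ for all $i$.

**Lower half.** Suppose that a particle with $\tau_i<1/2$ exceeds targets of total weight $1/2$ by more than $\kappa$. Its expected increment is then at most $\tau_i-1/2<0$. Induction on $k$, with $\gamma H\kappa+\kappa=H\kappa$, therefore gives
$$\theta(x_k,i)\le H\kappa\qquad\text{whenever }\tau_i<1/2.\tag{22}$$

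**All particles.** Let $b_0:=\gamma H$ and $b_{k+1}:=\gamma b_k-\kappa/16$, so that
$$b_k=\gamma^{k+1}H-\frac{H\kappa}{16}(1-\gamma^k).$$
Since $\gamma^{n+1}\ge\gamma^{H+2}\ge0.95^{22}>0.32$ and $\kappa\le1/4$, we have $b_k\ge H\kappa$ for all $k\le n$. We claim that
$$\theta(x_k,i)\le b_k+\frac\kappa8\ln\frac1{1-\tau_i}\qquad\text{for all }i\text{ and }k\le n.\tag{23}$$

This holds for $k=0$. Assume it for some $k<n$, and suppose that $w:=\theta(x_{k+1},i)$ violates it. Then $w>H\kappa$. By (22), half of the targets lie more than $\kappa$ below $w$. They contribute $-(1-\tau_i)/2$ to the increment.

If target $j$ exceeds $w+s$ for some $s\ge0$, then (23) for $k$ gives
$$1-\tau_j<(1-\tau_i)e^{1/2-8s/\kappa}.$$
By (8) and the symmetry of the levels, the fraction of such targets is at most twice the right side. Since $\psi_\tau(u)\le u_+/\kappa$, the positive contribution to the increment is at most
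$$\frac1\kappa\int_0^\infty2(1-\tau_i)e^{1/2-8s/\kappa}\,ds=\frac{\sqrt e}{4}(1-\tau_i)<\frac{1-\tau_i}2.$$
The increment is therefore negative, which contradicts equilibrium. This proves (23).

Since $\gamma^n\le1/e$ and $H\ge20$, every particle with $\tau_i\le3/4$ satisfies
$$\theta(x_n,i)\le y-\frac{0.63H\kappa}{16}+\frac{\kappa\ln4}{8}\le y-\frac{H\kappa}{40}.$$
For even $m$, these are at least three quarters of the particles. On $[y-H\kappa/40,\,y)$, the true distribution function equals $1/2$, while that of the particles is at least $3/4$. Hence $W_1\ge H\kappa/160$. ∎

*Proof of Theorem 4.5(b).* Let $\xi$ be uniform on $[-\kappa,\kappa]$. The centered rule is preserved by reflection, and it satisfies
$$\psi_\tau(u)=\mathbb E_\xi\big[\tau-\mathbb 1\{u+\xi<0\}\big].$$

Consider the process with rewards $r+\xi$, where $\xi$ is drawn independently at each step. It satisfies Assumption 2.4 with $\sigma+\kappa$. Take the barrier of Lemma C.1 for this process, and repeat the proof of Lemma B.2 with $\kappa$ set to zero in $h_k$ and $b$.

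For each value of $\xi$, Step 3 bounds the sign increment with reward $r+\xi$ from below by $2\delta+Y(r+\xi,x')$. Averaging over $\xi$ gives (15) with
$$\bar Y(r,x'):=\mathbb E_\xi Y(r+\xi,x')$$
in place of $Y$. We have $|\bar Y|\le1$, and Jensen's inequality shows that $\bar Y$ satisfies (10) under $P$. The other steps use only these properties and $|g_t(x,i)|\le1$.

Consequently, Corollary 4.3 holds without the term $H\kappa$ when the target is the law of $Z_x+\sum_k\gamma^k\xi_k$. The $W_1$-distance from this law to $\mu_x$ is at most
$$\Big(\mathbb E\Big|\sum_k\gamma^k\xi_k\Big|^2\Big)^{1/2}=\frac{\kappa}{\sqrt{3(1-\gamma^2)}}\le\sqrt H\kappa.$$
The triangle inequality completes the proof. ∎
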